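# Accelerating Gradient Boosting Independently of the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The Accelerated Gradient Boosting Machine (AGBM) of Lu et al. (2020) has error $O(1/M^2)$ after $M$ weak learners. For simple learners, however, the constant in this bound grows at least quadratically with the sample size $n$. The best general rate that is free of $n$, for methods of this kind, is still the classical $O(1/M)$. We propose the Bouncy Gradient Boosting Machine (BGBM) and prove that it is polynomially faster than $1/M$, with no dependence on $n$, for **every class of finite VC dimension and every smooth convex loss**. BGBM uses the weak learner as a black box and keeps a constant number of prediction vectors. For trees of fixed depth on a fixed number of features, its least-squares rate is $\tilde O(M^{-4/3})$ on every data set, while ordinary gradient boosting can have error $\Omega(1/M)$. For strongly convex losses, $\tilde O(\sqrt n)$ weak learners suffice to attain the localized test-error bound of exact empirical risk minimization.

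## 1 Introduction

The Gradient Boosting Machine (GBM) of Friedman (2001) builds a predictor one weak learner at a time. Training and inference costs both grow with the number of learners, so it matters whether momentum can reduce that number.

Lu et al. (2020) gave a first answer. Their AGBM fits learners to an error-corrected residual and has error $O(1/(\Theta^4M^2))$, where $\Theta$ is the minimal cosine angle of the class. For a $\pm1$-valued class of VC dimension $v$, one always has $\Theta^2=O(v/n)$ (Remark 4.1). The guarantee is therefore trivial until the ensemble has order $n/v$ learners. It leaves open whether acceleration is possible when the ensemble is much smaller than the data set.

We show that it is. Let $\omega(\delta)$ be the Gaussian width of the part of the convex hull of the class that lies within distance $\delta$ of the origin. Classical greedy methods reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ weak learners. Our main result (Section 4) is that BGBM needs
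$$
\tilde O\!\left(\frac{\omega(\varepsilon^{1/4})}{\varepsilon}\right)\ \text{ for smooth convex losses},\qquad
\tilde O\!\left(\frac{\omega(\varepsilon^{1/2})}{\varepsilon}\right)\ \text{ for well-conditioned losses}.
$$
For VC classes, $\omega(\delta)$ decays like a power of $\delta$, uniformly over data sets (Section 5). The same width controls generalization, which yields a joint analysis of training and test error, as requested by Lu et al. (Section 6.1). Like AGBM, the algorithm does $O(n)$ arithmetic per weak learner, and it changes old coefficients only by rescaling and combining whole ensembles.

**Related Literature.**

**Greedy Convergence Guarantees**: The dimension-free rate $O(1/M)$ for relaxed greedy and Frank–Wolfe methods is classical (Jones, 1992; Zhang, 2003; Jaggi, 2013). Herding also fits learners to an accumulated residual. Its faster general bounds involve an interior radius or constants of a polytope (Chen et al., 2010; Harks, 2026), and the interior condition fails in infinite dimension (Bach et al., 2012). To our knowledge, no method with a constant number of vectors was known to improve the exponent for general VC classes.

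**Accelerated Boosting**: Biau et al. (2019) added Nesterov momentum to GBM without a convergence proof. The accelerated bounds of Locatello et al. (2018) and Lu et al. (2020), and the Newton boosting bounds of Zozoulenko et al. (2026), involve geometric constants that can deteriorate with $n$.

**Fully Corrective Methods**: The closest rate result is due to Siegel and Xu (2022). Their entropy bound for the orthogonal greedy algorithm gives least-squares error $O(M^{-1-1/v})$ for VC dimension $v$. This exponent is better than ours, but the algorithm refits all earlier learners at each step. Its standard implementation stores $M$ vectors and takes order $nM^2$ operations, so the resulting work bound is no better than the $n/\varepsilon$ of Frank–Wolfe. Our work bound is polynomially smaller than both.

**Bouncy Particles**: Our randomized step is adapted from the bouncy particle sampler (Peters and de With, 2012; Bouchard-Côté et al., 2018). Dimension-dependent sampling guarantees for it appear in Lu and Wang (2022), Lu and Luo (2026) and Chen et al. (2026). Our analysis needs no mixing estimate. It combines a path-weight inequality in the spirit of Jarzynski (1997) with a bound on the Wills functional (Vitale, 1996). We use the latter in the form of a coding cost, as in Mourtada (2023).

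## 2 Gradient Boosting Machine

We are given examples $(x_i,y_i)$, $i=1,\dots,n$. We identify a function with its vector of predictions and write
$$
\langle f,g\rangle=\frac1n\sum_{i=1}^n f(x_i)g(x_i),\qquad \|f\|^2=\langle f,f\rangle,\qquad L(f)=\frac1n\sum_{i=1}^n\ell(y_i,f(x_i)).
$$
In this inner product, $-\nabla L(f)$ is the usual pseudo-residual.

Let $\mathcal B$ be the class of weak learners and $K=\operatorname{conv}(\mathcal B)$. For a budget $V>0$ on the total absolute weight of the ensemble, the goal is to approach
$$
L^\star=L(f^\star)=\min_{f\in VK}L(f).
$$

### 2.1 Best Fit Weak Learners

**Assumption 2.1.** The prediction vectors of $\mathcal B$ form a compact subset of the unit ball, and $\mathcal B=-\mathcal B$. A call to the weak learner on $c\in\mathbb R^n$ returns
$$
b(c)\in\arg\max_{b\in\mathcal B}\langle c,b\rangle,
$$
with ties broken by a fixed measurable rule.

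If all learners have the same norm, as $\pm1$-valued learners do, then $b(c)$ is the least-squares fit to $c$ up to scale.

GBM fits a learner to $r=-\nabla L(f)$ and adds it with a line-search coefficient, usually multiplied by a learning rate. Its Frank–Wolfe variant sets $f\leftarrow(1-\lambda)f+\lambda Vb(r)$. For a $\sigma$-smooth loss, that variant has error $O(\sigma V^2/M)$.

## 3 Bouncy Gradient Boosting Machine (BGBM)

### 3.1 First Step: Boosting with projections

Suppose that a routine $\mathrm{Fit}(w)$ approximately projects any vector $w$ onto $VK$. We can then run the dual-averaging form of Nesterov's method (Nesterov, 2005; Tseng, 2008). As in AGBM, the momentum model follows the accumulated pseudo-residual.

> **Algorithm 1: BGBM**
>
> **Input.** $f^0\in VK$, number of rounds $N$, tolerances $\delta_0,\beta_0\in(0,1]$.
>
> **Initialization.** $h^0=w^0=f^0$ and $\theta_m=2/(m+1)$.
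>
> For $m=1,\dots,N$:
> 1. $g^m=(1-\theta_m)f^{m-1}+\theta_mh^{m-1}$.
> 2. $r^m=-\nabla L(g^m)$ and $w^m=w^{m-1}+\frac{m}{4\sigma}r^m$.
> 3. $h^m=\mathrm{Fit}(w^m,\delta_0,\beta_0)$.
> 4. $f^m=(1-\theta_m)f^{m-1}+\theta_mh^m$.
>
> **Output.** $f^N$.

With exact projections, the error is $O(1/N^2)$. If Frank–Wolfe computes the projections, as in conditional gradient sliding (Lan and Zhou, 2016), each round takes order $N$ calls and the rate returns to $1/M$. We therefore need to accelerate least-squares boosting itself.

### 3.2 Main Setting: Boosting with weak learners

We make three changes to least-squares boosting.

First, the learner is fitted to a **corrected residual** $c$, which is the time integral of the residual.

Second, when the learner is only weakly correlated with the current residual, we either skip it or overshoot the line-search minimum. This overshoot, called a **bounce**, reflects the residual in a hyperplane and so preserves volume.

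Third, before using the true residual, we run the same dynamics on pure noise of doubling amplitude. This makes $c$ widely spread while keeping its correlation with the available directions small.

Algorithm 2 gives one epoch. Its directions come from a compact convex set $\mathcal C$ with $0\in\mathcal C\subseteq K$. Given a residual $r^\circ$, it seeks $z\in\mathcal C$ with a large least-squares gain
$$
\Gamma(z)=\langle r^\circ,z\rangle-\tfrac12\|z\|^2 .
$$

> **Algorithm 2: Epoch**
>
> **Input.** $r^\circ$, an oracle $d(c)\in\arg\max_{d\in\mathcal C}\langle c,d\rangle$, and parameters $\delta,k,J$.
>
> **Initialization.** Set
> $$\alpha=\frac{\delta^2}{64J},\qquad \eta=\frac{\delta}{\sqrt k},\qquad T=\frac{2^{16}J\sqrt k}{\delta},\qquad s_j=\frac{2^{j-J}\alpha}{8\delta\sqrt k}.$$
> Let $\xi_j=s_j\zeta_j$, where $\zeta_0,\dots,\zeta_J$ are independent standard Gaussian vectors, drawn when needed. Set $c=T\xi_0$.
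>
> For stages $j=1,\dots,J$:
>
> Set $z=0$ and $\Lambda=0$. Set $r=\xi_j$ if $j<J$, and $r=r^\circ+\xi_J$ if $j=J$. Run a unit-rate Poisson clock for time $T$. Between rings, $c$ moves with constant velocity $r$. At each ring:
> 1. Compute $d=d(c)$ and $u=(\langle r,d\rangle-\alpha)/\eta$.
> 2. If $u>1$, set $\lambda=\eta$ (a *plain step*). If $0<u\le1$, then with probability $u$ set $\lambda=2\eta u/\|d\|^2$ (a *bounce*). In all other cases set $\lambda=0$.
> 3. Update $z\leftarrow z+\lambda d$, $\ r\leftarrow r-\lambda d$, $\ \Lambda\leftarrow\Lambda+\lambda$.
> 4. If $j=J$, and $\Lambda>1$ or $\|z\|>\delta/4$, return $\theta z$, where $\theta\in[0,1/\Lambda]$ maximizes $\Gamma(\theta z)$.
>
> Return $0$ if the last stage ends, or if more than $2JT$ calls would be needed.

Standard Gaussian vectors refer to our inner product, so $\langle\zeta,a\rangle\sim N(0,\|a\|^2)$.

Algorithm 3 repeats epochs at decreasing scales. It uses an upper bound $\bar\omega$ on the local width, defined in Section 4.1. Combettes and Pokutta (2020) also build one update from many Frank–Wolfe directions.

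> **Algorithm 3: $\mathrm{Fit}(w,\delta_0,\beta_0)$**
>
> **Initialization.** Set $h=b(w)/2$ and
> $$k=\max\Big\{\frac{\bar\omega(\delta_0)^2}{\delta_0^2},\,20,\,2\log_2\frac1{\delta_0}\Big\},\quad J=\max\Big\{20,\Big\lceil\log_2\frac k{\delta_0}\Big\rceil\Big\},\quad R=\Big\lceil384J+8\log\frac J{\beta_0}\Big\rceil .$$
>
> For $\delta=\frac12,\frac14,\dots$, as long as $\delta\ge\delta_0$, repeat $R$ times:
> 1. Run an epoch with $r^\circ=\frac{w}{2V}-h$, $\ \mathcal C=\frac12K-h$ and $d(c)=\frac12b(c)-h$.
> 2. Add its output to $h$.
>
> **Output.** $2Vh$.

Noise enters only the working vectors $c$ and $r$. The output is always an ensemble in $VK$.

## 4 Convergence Analysis of BGBM

### 4.1 Assumptions

We assume that $L$ is convex and $\sigma$-smooth on $VK$. That is, for $f,g\in VK$,
$$
0\le L(f)-L(g)-\langle\nabla L(g),f-g\rangle\le\tfrac\sigma2\|f-g\|^2 .
$$
If the lower bound can be raised to $\frac\mu2\|f-g\|^2$, we call $L$ $\mu$-strongly convex and write $\kappa=\sigma/\mu$. Least squares has $\kappa=1$. For learners with values in $[-1,1]$, the logistic loss has $\kappa\le e^V$.

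**Definition 4.1.** Let $K_\delta=\{a\in K:\|a\|\le\delta\}$. The *local width* of the class is
$$
\omega(\delta)=\mathbb E\sup_{a\in K_\delta}\langle\zeta,a\rangle .
$$
A *width bound* is a nondecreasing function $\bar\omega$ on $(0,1]$ such that $\bar\omega(\delta)\ge\max\{\omega(\delta),\delta\}$ and $\bar\omega(\delta)/\delta$ is nonincreasing.

Since $K$ is convex and contains $0$, the function $\max\{\omega(\delta),\delta\}$ is itself a width bound. In the next two theorems, $\tilde O$ hides an absolute constant and a fixed power of $\log(3\bar\omega(1)/(\varepsilon\beta))$.

### 4.2 Computational Guarantees

**Theorem 4.1.** *Let $\varepsilon,\beta\in(0,1]$. Run BGBM from $f^0=0$ with $N=\lceil6/\sqrt\varepsilon\rceil$, $\delta_0=N^{-1/2}$ and $\beta_0=\beta/N$. It makes*
$$
M=\tilde O\big(\bar\omega(\varepsilon^{1/4})/\varepsilon\big)
$$
*calls to the weak learner. With probability at least $1-\beta$, its output satisfies $L(f^N)-L^\star\le\sigma V^2\varepsilon$.*

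*Proof Sketch.* Appendix A contains the full proof. The main task is to show that an epoch makes progress when the best available gain has order $\delta^2$. Let $H(c)=\max_{d\in\mathcal C}\langle c,d\rangle$.

Every step lowers the perturbed loss by at least $\alpha\lambda$. It follows that an epoch which returns in step (4) has made progress.

If the epoch never returns, the residual stays correlated with the optimal direction. Then $H(c)/\eta$ grows by order $T\delta^2/\eta$.

The bounces approximately preserve the measure $e^{-H(c)/\eta}\,dc\,dr$. Thus $H(c)/\eta$ can grow only as much as the logarithm of the volume over which the state spreads. Until the epoch returns, $z$ stays in $K_\delta$. Measured against the injected noise, this logarithmic volume is $O(Jk)$, whatever the value of $n$.

These two estimates conflict for our choice of $T$. Hence an epoch succeeds with constant probability, using $\tilde O(\sqrt k/\delta)$ calls. ∎

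**Remark 4.1.** For unit-norm learners, the minimal cosine angle is $\Theta=\min_{\|c\|=1}\max_b\langle c,b\rangle$. Taking expectations in $\Theta\|\zeta\|\le\max_b\langle\zeta,b\rangle$ gives $\Theta=O(\omega(1)/\sqrt n)$. For a $\pm1$-valued class of VC dimension $v$, this is $O(\sqrt{v/n})$. A small width therefore weakens the AGBM guarantee, while it strengthens ours.

Restarting gives a better bound for strongly convex losses.

**Theorem 4.2.** *Suppose also that $L$ is $\mu$-strongly convex and $\kappa\le1/\varepsilon$. Run BGBM $P=1+\lceil\log_2(1/\varepsilon)\rceil$ times, first from $0$ and then from the previous output. Use $N=\lceil4\sqrt\kappa\rceil$, $\delta_0^2=\varepsilon N/128$ and $\beta_0=\beta/(PN)$. The total number of calls is*
$$
M=\tilde O\big(\bar\omega(\kappa^{1/4}\varepsilon^{1/2})/\varepsilon\big).
$$
*With probability at least $1-\beta$, the final error is at most $\sigma V^2\varepsilon$.*

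*Proof.* By Lemma A.5, all calls to Fit succeed with probability at least $1-\beta$. Let $\Delta_i$ be the error after run $i$. Lemma A.6 and the inequality $\frac\mu2\|f-f^\star\|^2\le L(f)-L^\star$ give
$$
\Delta_1\le\tfrac12\sigma V^2,\qquad \Delta_{i+1}\le\tfrac12\Delta_i+\tfrac14\sigma V^2\varepsilon .
$$
Hence $\Delta_P\le(2^{-P}+\varepsilon/2)\sigma V^2\le\sigma V^2\varepsilon$. The number of calls is $PN\cdot\tilde O(\bar\omega(\delta_0)/\delta_0^2)$, where $N/\delta_0^2=128/\varepsilon$ and $\delta_0\le\kappa^{1/4}\varepsilon^{1/2}$. ∎

**Remark 4.2.** The analysis of Lu et al. (2020) gives no acceleration for least squares: both GBM and AGBM have the bound $O(\Theta^{-2})$ for halving the residual. In their setting $K$ contains the ball of radius $\Theta$. Theorem 4.2 with $V=\|y\|/\Theta$, $\varepsilon=\Theta^2/8$ and $\bar\omega(\delta)=\delta\sqrt n$ halves the residual in $\tilde O(\sqrt n/\Theta)$ calls.

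## 5 Rates for Simple Weak Learners

### 5.1 VC Classes and Trees

**Proposition 5.1.** *The following are width bounds for every data set of every size.*

1. *For a $\pm1$-valued class of VC dimension $v\ge1$: $\ \bar\omega(\delta)=C_v\,\delta^{1/(v+1)}$.*
2. *For axis-aligned trees of depth at most $D$ on $p$ features, with leaf values $\pm1$: $\ \bar\omega(\delta)=C_{p,D}\sqrt\delta\,\log^{(D+1)/2}(e^{D+1}/\delta)$.*

The first bound is standard. The second is a distribution-free counterpart of the entropy estimates of Blei et al. (2007). Both are proved in Appendix B. Substituting them into Theorems 4.1 and 4.2 gives the following errors after $M$ calls, in units of $\sigma V^2$.

| Weak learners | Frank–Wolfe | BGBM, smooth convex loss | BGBM, fixed $\kappa$ |
|---|---|---|---|
| VC dimension $v$ | $O(M^{-1})$ | $\tilde O(M^{-1-1/(4v+3)})$ | $\tilde O(M^{-1-1/(2v+1)})$ |
| Trees, any fixed $p,D$ | $O(M^{-1})$ | $\tilde O(M^{-8/7})$ | $\tilde O(M^{-4/3})$ |

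Here the constants and logarithmic factors may depend on $v$, or on $p$ and $D$. They do not depend on $n$ or on the data.

### 5.2 Ordinary Boosting Is Slower

The next result shows that a sharper analysis of GBM cannot match these rates.

**Proposition 5.2.** *For all $D,M\ge1$, there is a data set with three features on which the loss $L(f)=\frac12\|y-f\|^2$ has $L^\star=0$ for depth-$D$ trees and $V=1$, and yet*
$$
L(f^M)\ge 2^{-D-14}/M
$$
*for each of the following methods started from zero:*

1. *GBM with line search and learning rates in $[0,1]$, using any trees of depth at most $D$ with any real leaf values;*
2. *Frank–Wolfe over $K$ with line search.*

The proof is in Appendix B. Its target is a linear function of three nearly collinear features.

## 6 Additional Discussions

### 6.1 Out-of-sample Performance

Suppose that the examples are i.i.d., and let $\mathcal R(f)=\mathbb E\,\ell(y,f(x))$. We make the usual measurability assumptions on suprema over the class.

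**Theorem 6.1.** *Let the learners take values in $[-1,1]$. Let $\ell(y,\cdot)$ be $G$-Lipschitz, $\sigma$-smooth and $\mu$-strongly convex on $[-V,V]$. Suppose that $\bar\omega$ is a width bound for every sample of size $n$, and that $\delta_n\in(0,1]$ solves $\bar\omega(\delta_n)=\sqrt n\,\delta_n^2$. Then $\tilde O(\kappa^{1/4}\sqrt n)$ calls suffice for BGBM to produce $\hat f$ with*
$$
\mathbb E\,\mathcal R(\hat f)-\inf_{f\in V\operatorname{conv}(\mathcal B)}\mathcal R(f)\le C\Big(\sigma V^2+\frac{G^2}\mu\Big)\delta_n^2 ,
$$
*where $C$ is an absolute constant and $\tilde O$ hides a power of $\log n$.*

The proof is in Appendix C. Risk bounds of this type are well known for exact empirical minimization; see Blanchard et al. (2003) for VC classes and Schuler et al. (2022) for trees. What is new is that a non-corrective method attains them with about $\sqrt n$ learners, whatever the class.

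For trees, $\delta_n^2=\tilde O(n^{-2/3})$. Up to logarithms, this is the minimax rate already for monotone functions of a single feature. The Frank–Wolfe guarantee requires about $n^{2/3}$ trees to reach it.

### 6.2 Limitations

The proof uses an exact weak learner, because $d(c)$ must be a subgradient of $H$. It covers exhaustively fitted stumps and shallow trees, but not greedily grown deep trees. The lower bounds of Blanchard (2024) for memory-limited algorithms with separation oracles suggest that some such condition is needed.

The algorithm is randomized, is analyzed in real arithmetic, and takes a width bound as input. Its constants are large and unoptimized, and we make no empirical claims.

We do not know whether the exponents are optimal among methods with a constant number of vectors. Memory restrictions are known to increase query complexity in related problems (Menart et al., 2026).

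## 7 Conclusion

Momentum can accelerate boosting at a rate that does not depend on the sample size. The saving over the classical $1/\varepsilon$ bound is the local Gaussian width of the class, which gives a polynomial improvement for every VC class. Two questions remain: the best exponent for non-corrective boosting, and the amount of inexactness that the weak learner may have.

# Appendix

## A Proof of Theorem 4.1

We use two Gaussian inequalities. The first is concentration:
$$
\Pr\Big(\sup_{a\in K_\delta}\langle\zeta,a\rangle>\omega(\delta)+\delta t\Big)\le e^{-t^2/2}. \tag{1}
$$
The second is the Wills functional bound (Vitale, 1996). For every nonempty compact set $S$,
$$
\mathbb E\exp\sup_{a\in S}\Big(\langle\zeta,a\rangle-\tfrac12\|a\|^2\Big)\le\exp\Big(\mathbb E\sup_{a\in S}\langle\zeta,a\rangle\Big). \tag{2}
$$

Lemmas A.1–A.4 concern one epoch with fixed inputs. Every epoch called by Algorithm 3 has $0\in\mathcal C\subseteq K$ and
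$$
\delta\le\tfrac12,\qquad \omega(\delta)\le\delta\sqrt k,\qquad 20\le J\le k,\qquad 2^J\ge k/\delta. \tag{3}
$$
Here $J\le k$ follows from $1+\log_2k\le k/2$ and $\log_2(1/\delta_0)\le k/2$. We ignore the cap of $2JT$ calls until the end of Lemma A.4.

Let $\Gamma^\star=\max_{\mathcal C}\Gamma$. Let $\mathcal E$ be the event that
$$
\sup_{a\in K_\delta}|\langle\xi_j,a\rangle|\le2^{j-J}\alpha/4\qquad\text{for all }j=0,\dots,J .
$$
By symmetry of $K_\delta$ and (1) with $t=\sqrt k$, we have $\Pr(\mathcal E^c)\le(J+1)e^{-J/2}<0.001$. Finally, set
$$
\nu_j=2^{j-J}\frac{\alpha}{2\delta^2}\quad(1\le j<J),\qquad \nu_J=1 .
$$

The first lemma collects the consequences of descent.

**Lemma A.1.** *On $\mathcal E$, the following hold.*

1. *Throughout each stage $j<J$, we have $z\in\nu_jK_\delta$.*
2. *If $\Gamma^\star\le\delta^2/2$, the sum of $u$ over all plain steps of the epoch is at most $3k$.*
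3. *If the epoch returns in step (4), its output has gain at least $\alpha/4$.*

*Proof.* Consider a stage with initial residual $r^{\rm in}$, and let $\tilde\Gamma(z)=\langle r^{\rm in},z\rangle-\frac12\|z\|^2$. At all times, $r=r^{\rm in}-z$ and $z\in\Lambda\mathcal C$. A step increases $\tilde\Gamma(z)$ by
$$
\lambda\langle r,d\rangle-\tfrac12\lambda^2\|d\|^2=\alpha\lambda+\lambda\eta u-\tfrac12\lambda^2\|d\|^2 .
$$
This equals $\alpha\lambda$ for a bounce and is at least $\alpha\lambda+\eta^2u/2$ for a plain step. Hence
$$
\tilde\Gamma(z)\ge\alpha\Lambda+\frac{\eta^2}2\sum_{\text{plain steps so far in the stage}}u. \tag{4}
$$

*Part 1.* Let $\nu=\max\{\Lambda,\|z\|/\delta\}$, so that $z\in\nu K_\delta$. By (4),
$$
\alpha\Lambda+\tfrac12\|z\|^2\le\langle\xi_j,z\rangle\le\nu\,2^{j-J}\alpha/4 .
$$
If $\nu>0$, this rules out $\nu=\Lambda$. Thus $\|z\|=\nu\delta$, and the same inequality gives $\nu\le\nu_j$.

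*Part 2.* In stage $j<J$, Part 1 gives $\tilde\Gamma(z)\le2^{j-J}\alpha/4$. These bounds sum to at most $\alpha/4$.

Just after any plain step of stage $J$, we have $\Lambda\le1+\eta\le2$ and $\|z\|\le\delta/4+\eta\le2\delta$. So $z/2\in\mathcal C\cap K_\delta$, and
$$
\tilde\Gamma(z)\le2\Gamma(z/2)+\langle\xi_J,z\rangle\le\delta^2+\alpha/2 .
$$
By (4), the total sum of $u$ is at most $2(\delta^2+\alpha)/\eta^2\le3k$.

*Part 3.* At the return, $\Lambda>0$, and $z\ne0$ by (4). Take $\theta=\min\{1/\Lambda,\ \delta/(8\|z\|)\}$. Then $\theta<1$ and $\theta z\in\mathcal C\cap K_\delta$. By (4),
$$
\tilde\Gamma(\theta z)=\theta\tilde\Gamma(z)+\tfrac12\theta(1-\theta)\|z\|^2\ge\alpha\theta\Lambda+\tfrac12\theta(1-\theta)\|z\|^2 .
$$
If $\theta\Lambda\ge1/2$, the first term is at least $\alpha/2$. Otherwise $\theta\|z\|=\delta/8$, and either return condition forces $\theta<1/2$. The second term is then at least $\delta^2/128\ge\alpha/2$. In both cases $\Gamma(\theta z)\ge\alpha/2-\alpha/4$. The line search in step (4) does at least as well. ∎

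We now study a stage with step (4) removed. The pair $x=(c,r)$ is then a Markov process on $\mathbb R^{2n}$. Define, at every state,
$$
u(x)=\frac{\langle r,d(c)\rangle-\alpha}{\eta},\qquad \rho(x)=(1-u(x))_++\frac1T .
$$
Let $n_t$ be the number of plain steps up to time $t$, and give the path the weight
$$
W_t=T^{-n_t}\exp\int_0^t\big(1-\rho(x_s)\big)\,ds .
$$
The next lemma says that the weighted process does not concentrate Lebesgue measure.

**Lemma A.2.** *For every measurable $\varphi\ge0$ and every $t\le T$,*
$$
\int\mathbb E_x[W_t\,\varphi(x_t)]\,dx\le\int\varphi(x)\,dx .
$$

*Proof.* Let $x'$ be the state after a ring at $x$, and set $Q\varphi(x)=T^{-\mathbf 1\{u(x)>1\}}\,\mathbb E\,\varphi(x')$. We first show that
$$
\int Q\varphi\le\int\rho\,\varphi. \tag{5}
$$
Fix $c$, and hence $d$. If $d=0$, nothing moves and $\rho\ge1$. Otherwise a bounce is an isometric involution of $r$-space that sends $u$ to $-u$. The weighted image of Lebesgue measure in $r$ has three parts:

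- Points that stay contribute density $1$ where $u\le0$, and $(1-u)_+$ where $u>0$.
- Bounces contribute density $-u$ where $-1\le u<0$.
- Plain steps are a fixed translation, and contribute density at most $1/T$.

Their sum is at most $\rho$. Integrating over $c$ proves (5).

Between rings the state follows $\Phi_s(c,r)=(c+sr,r)$, which preserves Lebesgue measure. An interval of length $s$ has no ring with probability $e^{-s}$, and this cancels the factor $e^s$ in its weight. Such an interval therefore acts by
$$
F_s\varphi(x)=\exp\Big(-\int_0^s\rho(\Phi_{s'}x)\,ds'\Big)\varphi(\Phi_sx).
$$

Let $I_t^i(\varphi)$ be the left side of the lemma restricted to paths with at most $i$ rings, with $I_t^{-1}=0$. We show by induction on $i$ that $I^i_t(\varphi)\le\int\varphi$ for all $t$ and $\varphi$. Splitting at the last ring, and using the induction hypothesis and (5), gives
$$
I_t^i(\varphi)=\int F_t\varphi+\int_0^tI_{t-s}^{i-1}(QF_s\varphi)\,ds\le\int F_t\varphi+\int_0^t\!\!\int\rho\,F_s\varphi\,dx\,ds .
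$$
Change variables to the endpoint of the motion, and put $B_x(s)=\int_0^s\rho(\Phi_{-s'}x)\,ds'$. The right side becomes
$$
\int\varphi(x)\Big[e^{-B_x(t)}+\int_0^tB_x'(s)e^{-B_x(s)}\,ds\Big]dx=\int\varphi .
$$
Letting $i\to\infty$ completes the proof. ∎

Run all $J$ stages with step (4) removed. Let $Z_j$ be the weight $W_T$ of stage $j$ if $z\in\nu_jK_\delta$ throughout that stage, and let $Z_j=0$ otherwise. The following lemma is where the local width replaces the dimension.

**Lemma A.3.** $\ \mathbb E[Z_1\cdots Z_J]\le\exp(2580\,Jk)$.

*Proof.* For a function $q\ge0$ on $\mathbb R^n$, define its envelope
$$
q^{[\nu]}(w)=\sup_{a\in\nu K_\delta}q(w+a).
$$
Writing $*$ for convolution, we have
$$
(q^{[\nu]})^{[\nu']}=q^{[\nu+\nu']},\qquad (q*q')^{[\nu]}\le q*(q')^{[\nu]}. \tag{6}
$$
All envelopes and convolutions below are lower semicontinuous, and hence measurable.

Let $\gamma_0$ be the density of $\xi_0$. For $j\ge1$, let $\gamma_j$ be the density of the initial residual $r_j^{\rm in}$ of stage $j$. Each $\gamma_j$ is Gaussian with covariance $s_j^2I$. Applying (2) to $S=(\nu/s_j)K_\delta$ gives
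$$
\int\gamma_j^{[\nu]}\le\exp\big(\nu\,\omega(\delta)/s_j\big). \tag{7}
$$

Let $\bar c_j$, $r_j^{\rm out}$ and $z_j$ be the values of $c/T$, $r$ and $z$ at the end of stage $j$, with $\bar c_0=\xi_0$. Let $\bar z_j$ be the time average of $z$ over the stage. Then
$$
r_j^{\rm out}=r_j^{\rm in}-z_j,\qquad \bar c_j=\bar c_{j-1}+r_j^{\rm in}-\bar z_j. \tag{8}
$$
Whenever $Z_j\ne0$, it follows that
$$
r_j^{\rm in}\in r_j^{\rm out}+\nu_jK_\delta,\qquad \bar c_{j-1}\in\bar c_j-r_j^{\rm out}+2\nu_jK_\delta. \tag{9}
$$

Define $q_0=\gamma_0$ and $q_j=q_{j-1}^{[2\nu_j]}*\gamma_j^{[\nu_j]}$. We claim that, for all measurable $\varphi\ge0$,
$$
\mathbb E[Z_1\cdots Z_j\,\varphi(\bar c_j)]\le\int q_j\,\varphi. \tag{10}
$$
This holds for $j=0$. Stage $j$ depends on the past only through $\bar c_{j-1}$, and its initial residual is independent of the past. Write $\mathbb E_{w,r}$ for a stage started at $(Tw,r)$. The induction hypothesis, then (9), then Lemma A.2 give
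$$
\begin{aligned}
\mathbb E[Z_1\cdots Z_j\,\varphi(\bar c_j)]
&\le\iint q_{j-1}(w)\,\gamma_j(r)\,\mathbb E_{w,r}[Z_j\,\varphi(\bar c_j)]\,dw\,dr\\
&\le\iint\mathbb E_{w,r}\Big[W_T\;q_{j-1}^{[2\nu_j]}(\bar c_j-r_j^{\rm out})\,\gamma_j^{[\nu_j]}(r_j^{\rm out})\,\varphi(\bar c_j)\Big]dw\,dr\\
&\le\iint q_{j-1}^{[2\nu_j]}(w-r)\,\gamma_j^{[\nu_j]}(r)\,\varphi(w)\,dw\,dr .
\end{aligned}
$$
The rescaling $c=Tw$ multiplies both sides of Lemma A.2 by the same constant. This proves (10).

Set $\nu_0=\nu_{J+1}=0$. By (6),
$$
\int q_j^{[2\nu_{j+1}]}\le\int q_{j-1}^{[2\nu_j]}\cdot\int\gamma_j^{[\nu_j+2\nu_{j+1}]} .
$$
Iterating, and using (7) and $s_{j-1}=s_j/2$, we get
$$
\log\int q_J\le\sum_{j=0}^J\frac{(\nu_j+2\nu_{j+1})\,\omega(\delta)}{s_j}=5\sum_{j=1}^J\frac{\nu_j\,\omega(\delta)}{s_j}.
$$
By (3), each term of the last sum with $j<J$ is at most $4k$. The term $j=J$ is at most $8k\delta^2/\alpha=512Jk$. The right side is therefore at most $2580Jk$. Take $\varphi=1$ in (10). ∎

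We can now show that an epoch makes progress.

**Lemma A.4.** *If $\delta^2/8\le\Gamma^\star\le\delta^2/2$, then with probability at least $1/2$ the output of the epoch has gain at least $\delta^2/(256J)$.*

*Proof.* Let $\mathcal N$ be the event that step (4) never returns. We show that on $\mathcal N$ the product of the weights is usually far above its expectation.

*The weights.* Along a straight motion, $t\mapsto H(c+tr)$ is convex and has $\langle r,d(c+tr)\rangle$ as a subgradient. This is its derivative for almost every $t$. Moreover, $c$ is continuous across rings and stages, and
$$
1-\rho=u-(u-1)_+-1/T .
$$
On $\mathcal E\cap\mathcal N$, no $Z_j$ vanishes, by Lemma A.1(1) and the return rule. On that event,
$$
\log(Z_1\cdots Z_J)=\frac T\eta\Big(H(\bar c_J)-H(\xi_0)-J\alpha\Big)-J-X, \tag{11}
$$
where
$$
X=\int(u-1)_+\,dt+(\text{number of plain steps})\cdot\log T .
$$
On a general path, we define $X$ by accumulating both terms until the epoch returns or ends.

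*Bounding $X$.* Condition on the noise vectors, which are independent of the clock. The value of $u$ computed from $(c_t,r_{t-})$ is predictable, and the clock has unit rate. The compensation formula therefore gives
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\int u\,\mathbf 1\{u>1\}\,dt\Big]=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\text{plain steps}}u\Big]\le3k,
$$
by Lemma A.1(2). That lemma also bounds the number of plain steps on $\mathcal E$ by $3k$. By (3),
$$
1+\log T\le1+(16+J)\log2+\log J\le2J .
$$
Thus $\mathbb E[\mathbf 1_{\mathcal E}X]\le6Jk$, and $\Pr(\mathcal E,\ X>24Jk)\le1/4$.

*Growth of $H$.* Let $z^\star$ maximize $\Gamma$ on $\mathcal C$. Strong concavity gives $\frac12\|z^\star\|^2\le\Gamma^\star$, so $z^\star\in K_\delta$. On $\mathcal N$ we have $\|\bar z_J\|\le\delta/4$, and therefore
$$
\langle r^\circ-\bar z_J,z^\star\rangle=\Gamma^\star+\tfrac12\|z^\star\|^2-\langle\bar z_J,z^\star\rangle\ge\Gamma^\star-\tfrac12\|\bar z_J\|^2\ge\tfrac3{32}\delta^2 .
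$$
By (8), $\bar c_J=\sum_{j=0}^J\xi_j-\sum_{j=1}^{J-1}\bar z_j+(r^\circ-\bar z_J)$. On $\mathcal E\cap\mathcal N$ it follows that
$$
H(\bar c_J)\ge\langle\bar c_J,z^\star\rangle\ge\tfrac3{32}\delta^2-\frac\alpha2-\sum_{j=1}^{J-1}\nu_j\delta^2\ge\tfrac3{32}\delta^2-\alpha .
$$
Since $\delta\,\mathcal C\subseteq K_\delta$, we also have $H(\xi_0)\le2^{-J}\alpha/(4\delta)\le\alpha$.

*Conclusion.* We have $(J+2)\alpha\le\delta^2/32$ and $T\delta^2/(16\eta)=4096Jk$. On $\mathcal E\cap\mathcal N\cap\{X\le24Jk\}$, equation (11) thus gives
$$
\log(Z_1\cdots Z_J)\ge4071Jk .
$$
By Lemma A.3 and Markov's inequality, this event has probability at most $e^{-1491Jk}$.

Finally, the total number of rings is Poisson with mean $JT$. By Chebyshev's inequality, it exceeds the cap with probability at most $1/(JT)$. The failure probabilities sum to at most
$$
0.001+\tfrac14+e^{-1491Jk}+\frac1{JT}<\tfrac12 .
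$$
Outside these events, Lemma A.1(3) gives gain at least $\alpha/4=\delta^2/(256J)$. ∎

**Lemma A.5.** *Algorithm 3 returns $h\in VK$ after at most $1+2^{18}RJ^2\sqrt k/\delta_0$ calls. With probability at least $1-\beta_0$,*
$$
\tfrac12\|w-h\|^2\le\min_{a\in VK}\tfrac12\|w-a\|^2+2V^2\delta_0^2. \tag{12}
$$
*Up to logarithmic factors, the number of calls is $\bar\omega(\delta_0)/\delta_0^2$.*

*Proof.* By scaling, take $V=1/2$. Every epoch returns a point of $\mathcal C$ with nonnegative gain. So $h$ stays in $\frac12K$, and its optimality gap never increases. That gap is the quantity $\Gamma^\star$ of the next epoch.

The initial $h$ maximizes $\langle w,\cdot\rangle$ on $\frac12K$, so its gap is at most $\frac12\|h\|^2\le1/8$. This proves (12) if $\delta_0>1/2$.

Suppose that scale $\delta$ starts with gap at most $\delta^2/2$, which holds for $\delta=1/2$. While the gap exceeds $\delta^2/8$, each epoch lowers it by at least $\delta^2/(256J)$ with conditional probability at least $1/2$. Hence $96J\le R/4$ successes bring it down to $\delta^2/8=(\delta/2)^2/2$. By comparison with a binomial variable and Hoeffding's inequality, this fails with probability at most $e^{-R/8}\le\beta_0/J$.

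There are at most $J$ scales, and the last has $\delta<2\delta_0$. With probability at least $1-\beta_0$, the final gap is thus at most $\delta_0^2/2$, which is (12). The call count follows from the cap on each epoch and $\sum1/\delta\le2/\delta_0$. ∎

The last lemma is the standard analysis of the outer loop, with inexact projections.

**Lemma A.6.** *If every call to Fit in Algorithm 1 satisfies (12), then*
$$
L(f^N)-L^\star\le\frac{4\sigma\|f^\star-f^0\|^2}{N^2}+\frac{32\sigma V^2\delta_0^2}{N}.
$$

*Proof.* Put $\tau=2V^2\delta_0^2$, $a_m=m/(4\sigma)$ and $A_m=m(m+1)/(8\sigma)$. Then $A_m=A_{m-1}+a_m$, $\theta_m=a_m/A_m$ and $\sigma a_m^2/(2A_m)\le1/4$.

Let $\psi_m(h)=\langle w^m,h\rangle-\frac12\|h\|^2$. Let $\Psi_m$ be its maximum on $VK$, attained at $\hat h^m$. Strong concavity gives
$$
\psi_m(h)\le\Psi_m-\tfrac12\|h-\hat h^m\|^2\qquad(h\in VK).
$$
Together with (12), this gives $\|h^m-\hat h^m\|^2\le2\tau$. This also holds for $m=0$, since $h^0=\hat h^0$. Therefore
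$$
\begin{aligned}
\Psi_m&\le\psi_{m-1}(h^m)+a_m\langle r^m,h^m\rangle+\tau\\
&\le\Psi_{m-1}-\tfrac12\|h^m-\hat h^{m-1}\|^2+a_m\langle r^m,h^m\rangle+\tau\\
&\le\Psi_{m-1}-\tfrac14\|h^m-h^{m-1}\|^2+a_m\langle r^m,h^m\rangle+2\tau .
\end{aligned}
$$
Since $f^m-g^m=\theta_m(h^m-h^{m-1})$, smoothness and then convexity give
$$
\begin{aligned}
A_mL(f^m)&\le A_m\big[L(g^m)-\langle r^m,f^m-g^m\rangle\big]+\tfrac14\|h^m-h^{m-1}\|^2\\
&\le A_{m-1}L(f^{m-1})+a_mL^\star+a_m\langle r^m,f^\star-h^m\rangle+\tfrac14\|h^m-h^{m-1}\|^2 .
\end{aligned}
$$
Adding the two bounds and summing over $m$ yields
$$
A_N\big(L(f^N)-L^\star\big)\le\langle w^N-f^0,f^\star\rangle-\Psi_N+\Psi_0+2N\tau\le\tfrac12\|f^\star-f^0\|^2+2N\tau .
$$
The last step uses $\Psi_N\ge\psi_N(f^\star)$ and $\Psi_0=\frac12\|f^0\|^2$. Divide by $A_N\ge N^2/(8\sigma)$. ∎

*Proof of Theorem 4.1.* Each call to Fit uses fresh randomness. By Lemma A.5, all $N$ calls satisfy (12) with probability at least $1-\beta$. Lemma A.6 then bounds the error by $36\sigma V^2/N^2\le\sigma V^2\varepsilon$. The number of weak-learner calls is
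$$
N\cdot\tilde O\big(\bar\omega(\delta_0)/\delta_0^2\big)=\tilde O\big(N^2\bar\omega(\delta_0)\big).
$$
Since $N^2\le49/\varepsilon$ and $\delta_0\le\varepsilon^{1/4}$, the theorem follows. ∎

## B Proofs for Section 5

*Proof of Proposition 5.1.* Write $\mathsf N(S,t)$ for the covering number of $S$ at radius $t$. We use three known results.

- A $\pm1$-valued class of VC dimension $v$ has $\mathsf N(\mathcal B,t)\le(C/t)^{2v}$ for $t\le1$, in $L_2$ of any probability measure (Haussler, 1995).
- Its convex hull has $\log\mathsf N(K,t)\le C_v\,t^{-2v/(v+1)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).
- A set $S$ in the ball of radius $\varrho$ has $\mathbb E\sup_{a\in S}\langle\zeta,a\rangle\le C\int_0^\varrho\sqrt{\log\mathsf N(S,t)}\,dt$ (Dudley's inequality).

Part 1 follows by applying the last two results to $K_\delta$.

For Part 2, constants may depend on $p$ and $D$. Replace each feature by $(\text{rank}-1)/n\in[0,1)$, breaking ties by index. On the sample, every nonempty leaf is a box that restricts at most $D$ features to closed intervals with endpoints at sample values. Call the fraction of the sample in a set its *mass*, and let $l=\lceil\log_2(2/\delta)\rceil$.

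Consider the dyadic boxes that restrict at most $D$ features, with side lengths at least $2^{-l}$. They belong to at most $(p(l+1))^D$ partitions. Each partition has at most $2^l$ cells of mass at least $2^{-l}$. Let $E$ be the span of the indicators of these heavy cells. Then $\dim E\le Cl^D2^l$.

Given a leaf, enlarge each of its intervals to the smallest union of dyadic intervals of length $2^{-l}$. Each end adds at most $\lceil n2^{-l}\rceil-1$ samples, so the added mass is at most $2D\,2^{-l}$. The enlarged box is a disjoint union of at most $(2l)^D$ dyadic boxes. Dropping those that are not heavy removes mass at most $(2l)^D2^{-l}$. Summing over leaves, every tree lies within distance $\varrho=\min\{1,Cl^{D/2}2^{-l/2}\}$ of $E$.

Let $\Pi$ be the orthogonal projection onto $E$. For $a\in K_\delta$,
$$
\langle\zeta,a\rangle\le\delta\|\Pi\zeta\|+\max_{b\in\mathcal B}\langle\zeta,(I-\Pi)b\rangle .
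$$
The VC dimension of the trees is bounded in terms of $p$ and $D$, and $I-\Pi$ does not increase covering numbers. The bounds of Haussler and Dudley therefore give
$$
\omega(\delta)\le\delta\sqrt{\dim E}+C\varrho\sqrt l\le C\sqrt\delta\,l^{(D+1)/2}.
$$
Both stated functions have the monotonicity required in Definition 4.1, and they exceed $\delta$ when their constants are at least $1$. ∎

*Proof of Proposition 5.2.* Choose an integer $q$ such that $n=(q+1)^2$ lies in $[2^{D+6}M,\,2^{D+7}M]$. The feature vectors are the $n$ triples of nonnegative integers with sum $q-1$ or $q$. Set
$$
y(x)=\frac{2(x_1+x_2+x_3)-2q+1}{4q+1}=\frac{q+1+\sum_{j=1}^3\sum_{t=1}^q\operatorname{sign}(x_j-t+\frac12)}{4q+1}.
$$
The second expression is a convex combination of a constant and stumps, so $y\in K$. The first shows that $y=\pm1/(4q+1)$ on the sample. Hence $\|y\|^2\ge1/(16n)$.

Consider a leaf $I_1\times I_2\times I_3\subseteq\{0,\dots,q\}^3$. Let $F(t)$ count its integer points with coordinate sum $t$, so that $F=\mathbf 1_{I_1}*\mathbf 1_{I_2}*\mathbf 1_{I_3}$. Applying one difference to each of the first two factors shows that the second differences of $F$ lie in $[-2,2]$.

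Put $s=|F(q)-F(q-1)|$. Start at the larger of these two values and move in the direction of the smaller. The successive drops are at least $s,s-2,s-4,\dots$. Since $F\ge0$, the larger value is at least $s^2/4$. Thus
$$
(F(q)-F(q-1))^2\le4\,(F(q)+F(q-1)).
$$
It follows that the projection of $y$ onto the indicator of any leaf has squared norm at most $4\|y\|^2/n$. Every tree $b$ with at most $2^D$ leaves, and any leaf values, therefore satisfies
$$
|\langle y,b\rangle|\le\sqrt{2^{D+2}/n}\;\|y\|\,\|b\|. \tag{13}
$$

Let $\Delta^m=f^{m+1}-f^m$. Neither method steps beyond the line-search minimum, so
$$
\|y-f^m\|^2-\|y-f^{m+1}\|^2\ge\|\Delta^m\|^2 .
$$
Consequently $\sum_{m<M}\|\Delta^m\|\le\sqrt M\,\|y\|$.

For GBM, $\Delta^m$ is a tree and (13) applies directly. For Frank–Wolfe, $\Delta^m=\lambda(b-f^m)$ with $\|b\|=1$. Monotonicity of the loss gives $\langle y,f^m\rangle\ge0$ and $\|f^m\|\le2\|y\|\le1/2$. So $\langle y,\Delta^m\rangle\le\langle y,\lambda b\rangle$ and $\|\lambda b\|\le2\|\Delta^m\|$. For both methods,
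$$
\langle y,f^M\rangle\le2\sqrt{2^{D+2}M/n}\;\|y\|^2\le\tfrac12\|y\|^2 .
$$
Hence $\|y-f^M\|\ge\|y\|/2$, and $L(f^M)\ge1/(128n)\ge2^{-D-14}/M$. ∎

## C Proof of Theorem 6.1

Write $\delta=\delta_n$, and take $\varepsilon=\delta^2$ and $\beta=1/n$. Use Theorem 4.2 if $\kappa\le1/\varepsilon$, and Theorem 4.1 otherwise. Since $\bar\omega(t)/t$ is nonincreasing, in both cases the number of calls is
$$
\tilde O\big(\kappa^{1/4}\bar\omega(\delta)/\delta^2\big)=\tilde O(\kappa^{1/4}\sqrt n).
$$
Also $\delta^2\ge1/n$, because $\bar\omega(\delta)\ge\delta$. The optimization error $\hat\varepsilon=L(\hat f)-L^\star$ never exceeds $2GV$, so $\mathbb E\hat\varepsilon\le(\sigma V^2+2GV)\delta^2$.

The rest follows the offset method of Liang et al. (2015). Let $P$ and $P_n$ denote population and sample means. Let $f^\circ$ minimize $\mathcal R$ over $V\operatorname{conv}(\mathcal B)$ to within $\tau>0$. Write $u_f=f-f^\circ$ and $e_f=\ell(y,f(x))-\ell(y,f^\circ(x))$. Strong convexity at the midpoint of $\hat f$ and $f^\circ$ gives
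$$
P_ne_{\hat f}\le2\hat\varepsilon-\tfrac\mu4P_nu_{\hat f}^2,\qquad Pe_{\hat f}\ge\tfrac\mu4Pu_{\hat f}^2-2\tau .
$$
Since $Pe=2(P-P_n)e+2P_ne-Pe$, we obtain
$$
Pe_{\hat f}\le4\hat\varepsilon+2\tau+\sup_f\Big[2(P-P_n)e_f-\tfrac\mu4(P+P_n)u_f^2\Big].
$$

Let $\chi$ be a vector of independent random signs. Symmetrize with a second sample, under which the quadratic term is invariant. Then apply the contraction inequality one sign at a time, which allows an additive term that does not depend on the signs. Since $u_f\in2VK$ on the sample, the expected supremum is at most
$$
2\,\mathbb E\sup_f\Big[2G\langle\chi,u_f\rangle-\tfrac\mu4\|u_f\|^2\Big]\le2\,\mathbb E\sup_{a\in K}\Big[4GV\langle\chi,a\rangle-\mu V^2\|a\|^2\Big].
$$

Let $S=\sup_{a\in K_\delta}\langle\chi,a\rangle$. Rescaling shows that $\langle\chi,a\rangle\le S(1+\|a\|/\delta)$ for every $a\in K$. The last supremum is therefore at most
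$$
4GVS+\frac{4G^2S^2}{\mu\delta^2}.
$$
Comparing signs with Gaussians by Jensen's inequality, and then using the Gaussian Poincaré inequality, gives
$$
\mathbb ES^2\le\frac{\pi}{2n}\big(\bar\omega(\delta)^2+\delta^2\big)\le\pi\delta^4 .
$$
Combining these bounds, using $2GV\le\sigma V^2+G^2/\mu$, and letting $\tau\to0$ proves the theorem. ∎
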